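# Almost Flat Graphs and Curvature Regularization in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Rosenberg and Sclaroff proposed to prevent overfitting by penalizing the \(L^2\) norm of the Riemann curvature of the graph of a class probability estimator \(f:[0,1]^N\to[0,1]^K\). We ask which functions can be approximated at vanishing cost in this penalty. For the \(L^2\) distance used in their data term, every function can, for all \(N\) and \(K\). For uniform approximation the answer depends on \(K\). If \(K=1\), every bump has a definite cost. If \(K\ge4\), every continuous function can again be approximated at vanishing cost, whatever the dimension \(N\). More generally, the curvature can be made to tend to zero in \(L^p\) whenever \(2p<K+1\). Thus the classical obstruction to flat submanifolds of codimension below the dimension disappears, in a codimension independent of the dimension, once flatness is measured by an integral.

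**Keywords:** Plug-in classifier, curvature regularization, relaxation, isometric immersion, folding

## 1. Introduction

We consider plug-in classification on the sample space \(\mathcal X=[0,1]^N\), \(N\ge2\). From a training set of size \(m\) one estimates the conditional label probability \(\eta\) by a smooth function \(f:\mathcal X\to[0,1]^K\), and predicts the most probable label. Here \(K=1\) for binary problems, and otherwise \(K\) is the number of classes. Bai et al. (2015) choose \(f\) by minimizing \(\mathcal P_D+\lambda\mathcal P_G\), where
\[
\mathcal P_D(f)=\int_{\mathcal X}|f-\hat\eta|^2\,dx,\qquad \mathcal P_G(f)=\int_{\mathrm{gr}(f)}|\mathcal R_f|^2\,d\mathrm{vol}.
\]
The function \(\hat\eta\) is the \(k\)-nearest neighbor estimate of \(\eta\), and \(\mathcal R_f\) is the Riemann curvature tensor of the graph \(\mathrm{gr}(f)\subset\mathbb R^{N+K}\). Their motivation is that an overfitted estimator oscillates, and that oscillation should create curvature. Their experiments replace \(\mathcal P_G\) by the volume of the graph, but only for numerical reasons.

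A penalty excludes an overfitted function only if it is also large on nearby functions. We therefore ask: *which functions are limits of functions whose curvature penalty tends to zero?* We study this for all the penalties \(\mathcal P_{G,p}(f)=\int_{\mathrm{gr}(f)}|\mathcal R_f|^p\,d\mathrm{vol}\), and for \(\mathcal P_{G,\infty}(f)=\sup|\mathcal R_f|\).

Classical geometry suggests that few functions qualify when \(K<N\), since a flat submanifold of such low codimension has no strictly convex point. We prove the following.

1. Every bounded measurable function is such a limit in \(L^2\), for all \(N\), \(K\) and \(p\). Hence the regularized problem has infimum zero, and its minimizing sequences converge to \(\hat\eta\) for every \(\lambda\) (Theorem 1 and Corollary 5).
2. If \(K=1\) and \(p\ge1\), a function with a bump is not such a limit in the uniform norm (Theorem 2).
3. If \(2p<K+1\), every continuous function is such a limit in the uniform norm, for every \(N\) (Theorem 3). This is the main result. The range of \(p\) is optimal for \(K=1\), and the range of \(K\) is optimal for \(1\le p<3/2\).

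Appendix A collects notation, and Appendix B proves the three steps used for Theorem 3.

## 2. Related Work

Regularizers can degenerate when the data term sees only finitely many points, because thin spikes are cheap (El Alaoui et al., 2016). Spikes do not change \(\mathcal P_D\), so a different mechanism is needed here. Theorem 1 is closer in spirit to the oscillating examples of Yezzi and Mennucci (2004) for energies on paths of curves. Relaxed curvature energies of graphs have been studied when area and mean curvature are also penalized (Mucci, 2021). Gaussian curvature alone has been used for image denoising (Brito-Loeza et al., 2016).

On the rigid side, a flat submanifold of codimension \(K<N\) has relative nullity at least \(N-K\) (Chern and Kuiper, 1952). Jerrard and Pakzad (2014) extend the resulting developability to Sobolev isometric immersions. Moreover, if any submanifold of codimension \(K<N\) touches a sphere of radius \(R\) from inside at an interior point, some sectional curvature there is at least \(R^{-2}\) (see Jacobowitz, 1973). So for \(K<N\), Theorem 3 fails at \(p=\infty\), and it cannot follow from any construction of exactly flat smooth graphs. Vlachos (2010) asks which low codimension restrictions survive under integral curvature bounds. He obtains topological restrictions on closed submanifolds from the \(L^{N/2}\) norm, under a pinching assumption on the second fundamental form.

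On the flexible side, the smooth theory of Nash (1956) uses a codimension that grows with \(N\). The \(C^1\) theory of Nash (1954) and Kuiper (1955), and its Hölder refinements (e.g., Lewicka and Li, 2026), work in low codimension but do not make the curvature of the smooth approximants small in \(L^p\). We know of no earlier result that does so for \(p\geq1\) and arbitrary targets with \(K<N\).

Our proof borrows several ideas. Building piecewise affine isometries from reflections is classical (Brehm, 1981), and Minemyer (2015) treats piecewise affine isometries into indefinite spaces. The approximation by successive maxima and minima in Step 1 is due to Hanin and Sellke (2017). Confining a defect to a skeleton of high codimension is familiar from Sobolev approximation (Bethuel, 1991). The new ingredient is the rounding of intersecting folds in Step 3.

## 3. Approximation at Vanishing Curvature Cost

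Fix a compact convex set \(\Delta\subset\mathbb R^K\) with nonempty interior. The main example is \([0,1]^K\). Another is the probability simplex for \(K+1\) classes. We call \(\mathcal P_{G,p}\) *uniformly degenerate* if every continuous \(\varphi:\mathcal X\to\Delta\) is a uniform limit of smooth \(f_n:\mathcal X\to\Delta\) with \(\mathcal P_{G,p}(f_n)\to0\).

### 3.1. Approximation in the distance penalty

Picture \(n\) nearly vertical flat sheets, joined alternately at the top and bottom. Displacing each sheet horizontally by \(O(1/n)\) is enough to make the graph spend most of its horizontal extent at a prescribed height. The resulting curvature is quadratic in the displacement.

**Theorem 1** *Let \(\varphi:\mathcal X\to\Delta\) be measurable and \(\varepsilon>0\). There are smooth \(f_n:\mathcal X\to\Delta\) and a constant \(C\) such that, for all large \(n\),*
\[
\|f_n-\varphi\|_{L^2}<\varepsilon,\qquad \sup|\mathcal R_{f_n}|\le Cn^{-2},\qquad \mathrm{vol}(\mathrm{gr}(f_n))\le Cn .
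\]
*In particular, \(\mathcal P_G(f_n)=O(n^{-3})\).*

**Proof** Choose a smooth unit speed curve \(\gamma:[0,b]\to\Delta\) whose image is \(\varepsilon/2\)-dense, and put \(\Gamma(t)=b\sin^2(\pi t/2)\). There is a smooth \(a:\mathcal X\to(0,1)\), constant near \(\partial\mathcal X\), with \(\|\gamma\circ\Gamma\circ a-\varphi\|_{L^2}<\varepsilon\). Take \(\kappa>0\) with \(2\kappa\le a\le1-2\kappa\), and a smooth nondecreasing function \(S\) equal to \(0\) on \((-\infty,-1]\) and to \(1\) on \([1,\infty)\).

Write \(x=(x^1,x')\). For \(0\le j<n\), let \(a_j(x')\) be \(a(j/n,x')\) if \(j\) is even and \(1-a(j/n,x')\) if \(j\) is odd. Then \(\Gamma(j+a_j(x'))=\Gamma(a(j/n,x'))\). For \(t\in[j,j+1]\) set
\[
x^1=\frac{j+H_j(t,x')}{n},\qquad H_j=\kappa(t-j)+(1-\kappa)\,S\!\left(\frac{t-j-a_j(x')}{\kappa}\right).
\]
Within distance \(\kappa\) of an integer \(j\), on either side, this reads \(nx^1=j+\kappa(t-j)\). Also \(\partial_tH_j\ge\kappa\). So \((t,x')\mapsto x\) is a diffeomorphism from \([0,n]\times[0,1]^{N-1}\) onto \(\mathcal X\). Define \(f_n(x)=\gamma(\Gamma(t))\).

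The metric of the graph is
\[
\Gamma'(t)^2dt^2+|dx'|^2+n^{-2}dH_j^2 .
\]
Where \(\mathrm{dist}(t,\mathbb Z)<\kappa\), we have \(dH_j=\kappa\,dt\), so this metric is flat. Where \(\mathrm{dist}(t,\mathbb Z)\ge\kappa/2\), the first two terms form a uniformly nondegenerate flat metric, and the third is \(O(n^{-2})\) in \(C^2\), uniformly in \(j\). This gives the curvature bound. The coefficients are bounded and the coordinate domain has volume \(n\), which gives the volume bound.

For each \(x'\), the interval \(|t-j-a_j(x')|\le\kappa\) covers a fraction at least \(1-\kappa\) of the interval \(j/n\le x^1\le(j+1)/n\). Therefore
\[
\|f_n-\gamma\circ\Gamma\circ a\|_{L^2}\le C'(\sqrt\kappa+1/n),
\]
with \(C'\) independent of \(\kappa\) and \(n\). It remains to fix \(\kappa\) small. ∎

For even \(n\), these functions extend smoothly and periodically. The theorem therefore also holds when \(\mathcal X\) is regarded as a closed flat torus.

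### 3.2. Uniform approximation in the binary case

The functions above sweep through the whole range of \(\gamma\) in every thin slab. When \(K=1\), forbidding such excursions restores a lower bound. The proof applies Alexandrov's gradient image argument on two-dimensional slices. Averaging over the slices removes any need for a bound on \(\nabla f\).

**Theorem 2** *Let \(K=1\), and let \(\mathbb B_1\subset\mathbb B_2\subset\mathcal X\) be concentric closed balls of radii \(0<R_1<R_2\). Suppose \(f\) is smooth and \(\min_{\mathbb B_1}f-\max_{\partial\mathbb B_2}f\ge qR_2\), with \(q>0\). Then for \(1\le p<\infty\),*
\[
\mathcal P_{G,p}(f)^{1/p}\ \ge\ \int_{\mathcal X}|\mathcal R_f|\,dx\ \ge\ \frac{\pi v_{N-2}R_1^{N-2}q^2}{(1+q^2)(1+Nq^2)},
\]
*where \(v_j\) is the volume of the unit ball in \(\mathbb R^j\) and \(v_0=1\).*

**Proof** The first inequality follows from \(d\mathrm{vol}\ge dx\) and Jensen's inequality.

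For the second, put the center at the origin. Fix a linear 2-plane \(\Sigma\), and let \(\nabla_\Sigma f\) be the projection of \(\nabla f\) onto \(\Sigma\). Take \(z\in\Sigma^\perp\) with \(|z|\le R_1\), and \(\xi\in\Sigma\) with \(|\xi|<q\). On the disc \((z+\Sigma)\cap\mathbb B_2\), the function \(f(x)-\xi\cdot x\) is larger at \(z\) than on the boundary. So \(\nabla_\Sigma f\) takes the value \(\xi\) in this disc. The area formula and integration over \(z\) give
\[
\pi q^2v_{N-2}R_1^{N-2}\le\int_{\{|\nabla_\Sigma f|<q\}}\bigl|\det(D^2f|_\Sigma)\bigr|\,dx .
\]
By the Gauss equation, the tangent plane above \(\Sigma\) has sectional curvature
\[
\frac{\det(D^2f|_\Sigma)}{(1+|\nabla f|^2)(1+|\nabla_\Sigma f|^2)}.
\]
So the integrand is at most \((1+q^2)(1+|\nabla f|^2)|\mathcal R_f|\).

Now choose \(\Sigma\) uniformly at random. For \(0<t<1\), the projection of a fixed unit vector has length below \(t\) with probability \(1-(1-t^2)^{(N-2)/2}\le Nt^2\). Hence at every point
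\[
(1+|\nabla f|^2)\Pr(|\nabla_\Sigma f|<q)\le1+Nq^2 .
\]
Averaging over \(\Sigma\) proves the claim. ∎

### 3.3. Uniform approximation in the multi-class case

**Theorem 3** *Let \(0<p<\infty\), and suppose \(2p<K+1\) or \(K\ge N\). For every continuous \(\varphi:\mathcal X\to\Delta\) and \(\varepsilon>0\), there are smooth \(f_r:\mathcal X\to\Delta\), defined for small \(r>0\), such that*
\[
\sup|f_r-\varphi|<\varepsilon,\qquad \sup_r\|Df_r\|_\infty<\infty,\qquad \lim_{r\to0}\mathcal P_{G,p}(f_r)=0 .
\]

Folding a submanifold of Euclidean space can destroy the property of being a graph. We avoid this by working in \(E=\mathbb R^N\times\mathbb R^K\) with the indefinite inner product
\[
\langle(s,y),(s',y')\rangle=s\cdot s'-y\cdot y' .
\]
The graph of \(f\) has metric \(g_f=I+Df^TDf\). For any map \(u=(s,f):\mathbb R^N\to E\),
\[
\langle du,du\rangle=I+\mathcal E\quad\Longleftrightarrow\quad g_f+\mathcal E=Ds^TDs. \tag{1}
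\]
The tensor \(Ds^TDs\) is a flat metric wherever it is positive definite. So the second component of an almost isometric map into \(E\) has an almost flat graph.

Let \(\ell(z)=\langle h,z\rangle+b\) with \(\langle h,h\rangle=-1\). The associated *reflection* and *fold* are
\[
\sigma(z)=z+2\ell(z)h,\qquad F(z)=z+(\ell(z)-|\ell(z)|)h .
\]
The fold is the identity on \(\{\ell\ge0\}\) and the isometry \(\sigma\) on \(\{\ell\le0\}\). A *folded map* is a map \(U=U_M\), where \(U_0:\mathbb R^N\to E\) is affine and isometric and \(U_i=F_i\circ U_{i-1}\) for folds \(F_1,\dots,F_M\). We write \(\ell_i,h_i,\sigma_i\) for the data of \(F_i\). The \(i\)-th crease is the zero set of \(\tau_i=\ell_i\circ U_{i-1}\). Put
\[
\delta(x)=\min\bigl\{1,\ \text{the \((K+1)\)-st smallest of }|\tau_1(x)|,\dots,|\tau_M(x)|\bigr\},
\]
with \(\delta=1\) if \(M\le K\). Thus \(\delta\) vanishes where \(K+1\) creases meet.

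The proof has three steps.

- **Step 1.** Every continuous map \(\mathcal X\to\mathbb R^K\) is a uniform limit of second components of folded maps.
- **Step 2.** An arbitrarily small change of the \(\ell_i\) makes a folded map *generic*, in a sense defined in §B.2. For a generic map, each \(\tau_i\) is nonzero almost everywhere, and \(\delta^{-2p}\in L^1(\mathcal X)\) if \(2p<K+1\) or \(K\ge N\).
- **Step 3.** For a generic folded map \(U\) and \(0<r\le1\), there is a smooth \((s_r,f_r)\) within distance \(Cr\) of \(U\), with \(|Df_r|\le C\) and
\[
|\mathcal R_{f_r}|\le C(\delta+r)^{-2}\,\mathbb 1_{\{\min_i|\tau_i|\le Cr\}}. \tag{2}
\]
The constant \(C\) does not depend on \(r\).

**Proof of Theorem 3** Shrinking \(\varphi\) slightly toward an interior point of \(\Delta\) and decreasing \(\varepsilon\), we may assume that every map within \(\varepsilon\) of \(\varphi\) takes values in \(\Delta\). Steps 1 and 2 give a generic folded map whose second component is within \(\varepsilon/2\) of \(\varphi\). For small \(r\), the function \(f_r\) of Step 3 is within \(\varepsilon\) of \(\varphi\). Its volume element is bounded, so (2) gives
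\[
\mathcal P_{G,p}(f_r)\le C'\int_{\mathcal X\cap\{\min_i|\tau_i|\le Cr\}}\delta^{-2p}\,dx .
\]
This tends to zero by Step 2 and dominated convergence. ∎

The hypothesis of Theorem 2 persists, with a smaller \(q\), under uniformly small changes of \(f\). Combining the two theorems gives the following.

**Corollary 4** *In every dimension \(N\ge2\):*

1. *For \(K=1\), the penalty \(\mathcal P_{G,p}\) is uniformly degenerate if and only if \(p<1\).*
2. *For \(1\le p<3/2\), it is uniformly degenerate if and only if \(K\ge2\).*
3. *The penalty \(\mathcal P_G=\mathcal P_{G,2}\) is uniformly degenerate for all \(K\ge4\).*

## 4. Consequences for Consistency

**Corollary 5** *Fix a training set, \(k\ge1\), \(\lambda\ge0\) and \(0<p\le\infty\). The infimum of \(\mathcal P_D+\lambda\mathcal P_{G,p}\) over smooth \(f:\mathcal X\to[0,1]^K\) is zero. Every minimizing sequence converges to \(\hat\eta\) in \(L^2\). A minimizer exists only if \(\hat\eta\) is almost everywhere constant.*

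**Proof** For \(p>1/2\), apply Theorem 1 to \(\hat\eta\). For \(p\le1/2\), approximate \(\hat\eta\) in \(L^2\) by a continuous function and apply Theorem 3. So the infimum is zero, and \(\mathcal P_D\to0\) along every minimizing sequence. A minimizer is continuous and equals the finitely valued function \(\hat\eta\) almost everywhere, so it is constant. ∎

Consider a binary problem whose feature distribution has a density, and let \(k\) be odd. Then \(|\hat\eta-\frac12|\ge\frac1{2k}\). Along any minimizing sequence, the risk of the plug-in classifier therefore converges to the risk of the \(k\)-nearest neighbor rule. For \(k=1\), the expectation of this risk tends to \(\mathbb E[2\eta(1-\eta)]\) as \(m\to\infty\) (Devroye et al., 1996, Chapter 5). This exceeds the Bayes risk unless \(\eta\in\{0,\frac12,1\}\) almost surely, and no choice of \(\lambda=\lambda_m\) changes it.

The consistency analysis of Bai et al. (2015) lets \(k\to\infty\) and assumes that a global minimizer exists. Corollary 5 shows that this assumption fails for the curvature penalty. It says nothing against the volume penalty used in their experiments.

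## 5. Discussion

Intrinsic curvature alone does not regularize an \(L^2\) data term, in any dimension and for any number of classes. For binary problems, uniform control of the estimator makes the penalty effective against bumps. For \(K\ge4\), even uniform control does not help.

The results on uniform approximation leave a gap. For \(p=2\), we have not decided the cases \(K\in\{2,3\}\) with \(N>K\). More generally, we do not know whether the exponent \((K+1)/2\) is optimal for \(2\le K<N\). Our results also concern global minimization, and they do not describe the gradient flow from a given initial estimator.

## Appendix A. Notation

- In \(E\), orthogonality and isometries refer to \(\langle\cdot,\cdot\rangle\). Sizes \(|\cdot|\) refer to the Euclidean norm.
- \(|\mathcal R_f|\) is measured in the metric \(g_f\).
- \(\langle du,du\rangle\) is the symmetric matrix with entries \(\langle\partial_au,\partial_bu\rangle\), and \(\operatorname{im}du(x)\subset E\) is the image of the differential.
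- Products of one-forms are symmetric: \(\alpha\beta=\frac12(\alpha\otimes\beta+\beta\otimes\alpha)\).
- \(\bar\sigma_i\) is the linear part of \(\sigma_i\). For every subspace \(V\), we have \(\bar\sigma_iV\subset V+\mathbb Rh_i\).
- \(A=\mathcal O(b)\) means \(|D^jA(x)|\le C_j\,b(x)\,r^{-j}\) for all \(j\ge0\). Constants may depend on the folded map, but never on \(r\) or \(x\).

## Appendix B. Proofs of the Three Steps

### B.1. Step 1

**Lemma 6 (Step 1)** *Every continuous \(\varphi:\mathcal X\to\mathbb R^K\) is a uniform limit of second components of folded maps.*

**Proof** Let \(\mathcal S\) consist of the finite compositions of folds and affine isometries of \(E\). Let \(\overline{\mathcal S}\) be its closure under uniform convergence on compact sets. This is again closed under composition. A conjugate of a fold by an isometry is a fold, so \(x\mapsto\Phi(x,0)\) is a folded map for each \(\Phi\in\mathcal S\). It suffices to approximate \(\varphi\) by the second component of \(\Phi(x,0)\) with \(\Phi\in\overline{\mathcal S}\).

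*Projections.* Apply in turn the folds associated with \(\ell+R/2,\ \ell+R/4,\dots,\ell+2^{-j}R\). They move points parallel to \(h\), fix \(\{\ell\ge0\}\), and carry \(\{-R\le\ell\le0\}\) into \(\{-2^{-j}R\le\ell\le0\}\). Hence \(\overline{\mathcal S}\) contains
\[
\Pi_\ell(z)=z+\min(\ell(z),0)\,h .
\]
It also contains \(\Pi_{-\ell}\circ\Pi_\ell\), the orthogonal projection onto \(\{\ell=0\}\).

*Dilations.* A hyperbolic rotation in the \((s^j,y^1)\)-plane, followed by projection onto \(\{y^1=0\}\), maps \(\{y=0\}\) to itself and multiplies \(s^j\) by any prescribed \(L\ge1\). So some element of \(\overline{\mathcal S}\) sends \((x,0)\) to \((Lx,0)\).

*Maxima and minima.* Let \(A(\xi)=a\cdot\xi+b\). For \(L>|a|\), take
\[
\ell(s,y)=\pm\frac{y^j-A(s/L)}{\sqrt{1-|a|^2/L^2}},\qquad h=\mp\frac{(a/L,\mathbf e_j)}{\sqrt{1-|a|^2/L^2}},
\]
where \(\mathbf e_j\) is the \(j\)-th basis vector of \(\mathbb R^K\). Use the coordinates \((\xi,y)=(s/L,y)\) and let \(L\to\infty\). Then \(\Pi_\ell\) converges, uniformly on compact sets, to the map that replaces \(y^j\) by \(\max(y^j,A(\xi))\) or \(\min(y^j,A(\xi))\), according to the sign, and fixes the other coordinates. Any fixed finite composition of these maps converges likewise.

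It remains to approximate each component of \(\varphi\) by successive maxima and minima with affine functions, starting from zero. This is Proposition 3 of Hanin and Sellke (2017), and we include a short version of their argument. Assume \(\varphi\) is scalar, and extend it continuously to a closed ball about \(0\) containing \(\mathcal X\) in its interior. Given \(\varepsilon>0\), choose \(c\) with \(|\varphi(x)-\varphi(z)|\le\varepsilon+c|x-z|^2\) on this ball. Put \(A_z(x)=\varepsilon+2c\,z\cdot(z-x)\). If \(|x|\le|z|\), then \(|\varphi(x)-\varphi(z)|\le A_z(x)\). At such \(x\), the operation
\[
y\mapsto\max\bigl(\varphi(z)-A_z(x),\ \min(\varphi(z)+A_z(x),\,y)\bigr)
\]
does not increase \(|y-\varphi(x)|\), and leaves it at most \(2A_z(x)\). Finitely many of the open sets \(\{x:|x|<|z|,\ A_z(x)<2\varepsilon\}\) cover \(\mathcal X\). Applying their operations in order of increasing \(|z|\) leaves an error of at most \(4\varepsilon\) everywhere. ∎

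### B.2. Step 2

To each word \(\omega\) in the letters \(+,-,0\), of length at most \(M\), we attach a subspace \(V^\omega\subset E\). The empty word gets \(\operatorname{im}dU_0\). If \(\omega\) has length \(i-1\), set
\[
V^{\omega+}=V^\omega,\qquad V^{\omega-}=\bar\sigma_iV^\omega,\qquad V^{\omega0}=V^\omega+\mathbb Rh_i .
\]
Three properties follow by induction.

- The dimension of \(V^\omega\) is at most \(N\) plus the number of zeros in \(\omega\).
- Replacing signs by zeros can only enlarge \(V^\omega\).
- \(V^\omega\) contains a positive definite subspace of dimension \(N\). Hence \((V^\omega)^\perp\) is negative definite, and \(E=V^\omega\oplus(V^\omega)^\perp\).

For \(\omega\in\{+,-\}^M\), let \(\tau_i^\omega\) be the affine function obtained from \(\tau_i\) by replacing each \(F_j\) with the identity if \(\omega_j=+\), and with \(\sigma_j\) if \(\omega_j=-\). We call the folded map *generic* if:

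- **(G1)** For every \(i\) and every word \(\omega\) of length \(i-1\), either \(V^\omega=E\) or \(h_i\notin V^\omega\).
- **(G2)** For every \(\omega\in\{+,-\}^M\), any subfamily of \(\tau_1^\omega,\dots,\tau_M^\omega\) with a common zero in \(\mathbb R^N\) has linearly independent gradients.

**Lemma 7 (Step 2)** *An arbitrarily small change of the \(\ell_i\) makes a folded map generic. For a generic map, each \(\tau_i\) is nonzero almost everywhere, and \(\delta^{-2p}\in L^1(\mathcal X)\) if \(2p<K+1\) or \(K\ge N\).*

**Proof** Perturb \(\ell_1,\ell_2,\dots\) in turn within the vector space of affine functions on \(E\), rescaling each afterwards so that \(\langle h_i,h_i\rangle=-1\). At stage \(i\), condition (G1) excludes finitely many proper subspaces. For (G2), it suffices that \(\tau_i^\omega\) not vanish identically on \(\mathbb R^N\), or on any nonempty common zero set of earlier functions \(\tau_j^\omega\). This also excludes finitely many proper subspaces. So the perturbation exists.

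At each \(x\), there is an \(\omega\) with \(\tau_i(x)=\tau_i^\omega(x)\) for all \(i\). So each crease lies in finitely many hyperplanes, and
\[
\delta^{-2p}\le1+\sum_\omega\ \sum_{\substack{\mathcal I\subset\{1,\dots,M\}\\ |\mathcal I|=K+1}}\Bigl(\max_{i\in \mathcal I}|\tau_i^\omega|\Bigr)^{-2p}.
\]
If the functions in a summand have no common zero, that summand is bounded on \(\mathcal X\). By (G2), this is always the case when \(K\ge N\). Otherwise they form part of an affine coordinate system, and the summand is locally integrable when \(2p<K+1\). ∎

### B.3. Step 3

We first construct a profile that rounds one fold, and compute its effect on the metric. We then choose the rounding directions compatibly wherever at most \(K\) creases are near.

**Lemma 8** *Let \(J\subset(-\infty,1)\) be a compact interval. There are \(T>2\) and smooth functions \(\zeta,B,\psi\) of \((t,\mu)\in\mathbb R\times J\) such that \(\zeta=|t|\) and \(B=\psi=0\) for \(|t|\ge T\), and*
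\[
\zeta_t^2+2B_t-\mu B_t^2=1,\qquad \psi_t=-B_\mu+\mu B_tB_\mu+\tfrac12BB_t-\zeta_t\zeta_\mu . \tag{3}
\]

**Proof** Take a smooth odd function \(\theta(t)\) with \(|\theta|\le1\) and \(\theta=\operatorname{sign}t\) for \(|t|\ge1\). The even function
\[
\beta_0=\frac{1-\theta^2}{1+\sqrt{1-\mu(1-\theta^2)}}
\]
is smooth, vanishes for \(|t|\ge1\), and satisfies \(2\beta_0-\mu\beta_0^2=1-\theta^2\). Put \(\beta=\beta_0-\chi(t)\int_{\mathbb R}\beta_0\,dt\), where \(\chi\) is smooth, even, supported in \(2<|t|<T\), and of integral one. For large \(T\), we can take \(\chi\) so small that \(1-2\beta+\mu\beta^2>0\) for \(|t|\ge1\) and \(\mu\in J\).

Set \(B=\int_0^t\beta\). Define \(\zeta\) by \(\zeta(T,\mu)=T\) and
\[
\zeta_t=\theta\quad(|t|\le2),\qquad \zeta_t=\operatorname{sign}(t)\sqrt{1-2\beta+\mu\beta^2}\quad(|t|\ge1).
\]
The two formulas agree on the overlap. Then \(B\) is odd, \(\zeta\) is even, both have the required values for \(|t|\ge T\), and the first identity holds. The right side of the second identity is odd in \(t\) and vanishes for \(|t|\ge T\). Its integral from \(-\infty\) is the required \(\psi\). ∎

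**Lemma 9** *Let \(\ell,h\) define a fold \(F\). Let \(v:\mathbb R^N\to E\) and \(w:\mathbb R^N\to h^\perp\) be smooth, with \(\mu=\langle w,w\rangle\in J\). Put*
\[
t=\ell(v)/r,\qquad \tilde v=v+r\bigl(t-\zeta(t,\mu)\bigr)h+rB(t,\mu)\,w. \tag{4}
\]
*Suppose that at a given point either \(|t|>T\), or both \(h+w\) and \(\operatorname{im}dw\) are orthogonal to \(\operatorname{im}dv\). Then at that point*
\[
\langle d\tilde v,d\tilde v\rangle-\langle dv,dv\rangle=r^2\bigl(2\,d\psi\,d\mu+Q\,d\mu^2+B^2\langle dw,dw\rangle\bigr), \tag{5}
\]
*where \(Q=\mu B_\mu^2+BB_\mu-\zeta_\mu^2-2\psi_\mu\) and all profiles are evaluated at \((t,\mu)\).*

**Proof** If \(|t|>T\), then \(\tilde v=F\circ v\) nearby and both sides vanish. Otherwise write \(dv=dv_0-r\,dt\,h\), where \(v_0\) is the component of \(v\) in \(h^\perp\). Then
\[
d\tilde v=dv_0+r\,d(Bw)-r\,d\zeta\,h .
\]
The hypotheses say that \(\langle w,dv_0\rangle=-r\,dt\) and \(\operatorname{im}dw\perp\operatorname{im}dv_0\). So the left side of (5) is \(r^2\) times
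\[
dt^2-2\,dt\,dB+\mu\,dB^2+B\,dB\,d\mu+B^2\langle dw,dw\rangle-d\zeta^2 .
\]
Expand \(dB\) and \(d\zeta\) in terms of \(dt\) and \(d\mu\). By (3), the coefficient of \(dt^2\) is zero and that of \(dt\,d\mu\) is \(2\psi_t\). The coefficient of \(d\mu^2\) is \(Q+2\psi_\mu\). This is (5). ∎

Two features of this lemma drive the construction. The conditions on \(w\) are affine, so admissible choices can be averaged. Also, the leading error \(2r^2d\psi\,d\mu\) can be removed by a change of variables.

**Lemma 10 (Step 3)** *For a generic folded map \(U\) and \(0<r\le1\), there is a smooth \(u=(s_r,f_r):\mathbb R^N\to E\) satisfying \(|u-U|\le Cr\), \(|Du|\le C\) and (2).*

**Proof**

*(a) Local subspaces.* Let \(\Lambda\ge1\) be a Lipschitz constant for all the \(\tau_i\), and hence for \(\delta\). For \(a\ge0\), let \(\omega(x,a)\) be the word whose \(j\)-th letter is \(0\) if \(|\tau_j(x)|\le a\), and is the sign of \(\tau_j(x)\) otherwise. Let \(V_i(x,a)\) be the subspace attached to its first \(i\) letters. Then
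\[
a'\ge a+\Lambda|x-x'|\quad\Longrightarrow\quad V_i(x,a)\subset V_i(x',a'), \tag{6}
\]
because \(\omega(x',a')\) arises from \(\omega(x,a)\) by replacing some signs with zeros.

Set \(\kappa=8^{-M-1}\) and \(\rho=\kappa\delta+r\). The function \(\rho/\Lambda\) is \(\kappa\)-Lipschitz. So there is a locally finite smooth Whitney partition of unity \(\{\chi_\alpha\}\), with centers \(x_\alpha\), such that
\[
\operatorname{supp}\chi_\alpha\subset\{x:\Lambda|x-x_\alpha|\le\rho_\alpha\},\qquad \sum_\alpha|D^j\chi_\alpha|\le C_j\rho^{-j},
\]
where \(\rho_\alpha=\rho(x_\alpha)\) and the \(C_j\) do not depend on \(r\) (Hörmander, 1983, §1.4). For \(x\in\operatorname{supp}\chi_\alpha\) we have \(\rho_\alpha/2\le\rho(x)\le2\rho_\alpha\). Define \(V_{i,\alpha}=V_{i-1}(x_\alpha,3\cdot8^{i-1}\rho_\alpha)\). By (6),
\[
V_{i-1}\bigl(x,8^{i-1}\rho(x)\bigr)\subset V_{i,\alpha}\subset V_{i-1}\bigl(x,8^i\rho(x)\bigr)\qquad(x\in\operatorname{supp}\chi_\alpha). \tag{7}
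\]

*(b) Rounding directions.* Let \(V\ne E\) be a subspace attached to a word of length \(i-1\). By (G1), the orthogonal projection \(h_i^\perp\) of \(h_i\) onto the negative definite space \(V^\perp\) is nonzero. Put \(e_i(V)=-h_i^\perp/\langle h_i^\perp,h_i^\perp\rangle\). Then
\[
e_i(V)\perp V,\qquad e_i(V)\in V+\mathbb Rh_i,\qquad\langle e_i(V),h_i\rangle=-1. \tag{8}
\]
Put also \(e_i(E)=h_i\), and define
\[
w_i=\sum_\alpha\chi_\alpha\,e_i(V_{i,\alpha})-h_i,\qquad\mu_i=\langle w_i,w_i\rangle .
\]
Then \(w_i\perp h_i\). Only finitely many vectors \(e_i(V)\) occur, so \(|D^jw_i|\le C_j\rho^{-j}\).

We check that the \(\mu_i\) take values in a compact interval \(J\subset(-\infty,1)\) independent of \(r\). Fix \(x\) and let \(V=V_{i-1}(x,0)\). By (6) and (7), either \(w_i(x)=0\) or \(w_i(x)=c(e-h_i)\), where \(0\le c\le1\) and \(e\) lies in the convex hull of the vectors \(e_i(V')\) with \(V\subset V'\ne E\). By (8), this hull is a compact subset of \(V^\perp\setminus\{0\}\). On it,
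\[
\langle e-h_i,e-h_i\rangle=1+\langle e,e\rangle<1.
\]
There are finitely many such hulls, so \(J\) exists. Fix the profiles of Lemma 8 for this \(J\).

*(c) The rounded map.* Let \(u_0=U_0\). Obtain \(u_i\) from \(u_{i-1}\) by (4), using \(\ell_i,h_i,w_i\), and write \(t_i=\ell_i(u_{i-1})/r\). Then
\[
u_i=F_i\circ u_{i-1}+r\bigl((|t_i|-\zeta)h_i+Bw_i\bigr).
\]
The folds are Lipschitz and the last bracket is bounded, so \(|u_i-U_i|\le Cr\) by induction. Hence there is \(C_0\ge1\) such that
\[
|\tau_i|>C_0r\quad\Longrightarrow\quad|t_i|>T\ \text{ and }\ \operatorname{sign}t_i=\operatorname{sign}\tau_i . \tag{9}
\]
Put \(\nu=r/\rho\le1\). The bounds on \(w_i\), and induction in (4), give
\[
r\,dw_i=\mathcal O(\nu),\quad r\,d\mu_i=\mathcal O(\nu),\quad r^2D^2\mu_i=\mathcal O(\nu^2),\quad du_i=\mathcal O(1). \tag{10}
\]
The functions \(B,\psi,Q\), evaluated at \((t_i,\mu_i)\), are also \(\mathcal O(1)\).

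*(d) Orthogonality.* Let \(G=\{\kappa\delta>C_0r\}\), fix \(x\in G\), and write \(\rho=\rho(x)\). Then \(\rho>C_0r\) and \(8^M\rho<\delta(x)\). So for \(i\le M\), the word \(\omega(x,8^i\rho)\) has at most \(K\) zeros. We show by induction that the hypothesis of Lemma 9 holds at \(x\) at every stage, and that
\[
\operatorname{im}du_i(x)\subset V_i(x,8^i\rho). \tag{11}
\]
For \(i=0\), (11) is clear. Assume it for \(i-1\).

Suppose first that \(|t_i(x)|>T\). The hypothesis of Lemma 9 holds, and \(du_i(x)\) is \(du_{i-1}(x)\) or \(\bar\sigma_i\,du_{i-1}(x)\), according to the sign of \(t_i(x)\). By (9), the \(i\)-th letter of \(\omega(x,8^i\rho)\) is either that sign or \(0\). In both cases (11) follows.

Suppose now that \(|t_i(x)|\le T\). By (9), the \(i\)-th letter of \(\omega(x,8^i\rho)\) is \(0\). At most \(K-1\) earlier letters are \(0\), so \(V_{i-1}(x,8^i\rho)\ne E\). Consider any \(\alpha\) with \(x\in\operatorname{supp}\chi_\alpha\). By (7), the space \(V_{i,\alpha}\) is proper and contains \(\operatorname{im}du_{i-1}(x)\). By (7) and (8), the vector \(e_i(V_{i,\alpha})\) is orthogonal to \(\operatorname{im}du_{i-1}(x)\) and lies in
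\[
V_{i-1}(x,8^i\rho)+\mathbb Rh_i=V_i(x,8^i\rho).
\]
Both \(h_i+w_i(x)\) and \(\operatorname{im}dw_i(x)\) lie in the span of these vectors. This gives the hypothesis of Lemma 9. Differentiating (4) gives (11).

*(e) Removing the leading error.* Define a vector field on \(\mathbb R^N\) by
\[
Z=r^2\sum_{i=1}^M\psi(t_i,\mu_i)\,\nabla\mu_i=\mathcal O(r\nu).
\]
Then
\[
DZ+DZ^T=2r^2\sum_i\bigl(d[\psi(t_i,\mu_i)]\,d\mu_i+\psi(t_i,\mu_i)D^2\mu_i\bigr).
\]
Summing (5) over \(i\) and using (10), we obtain on \(G\)
\[
\langle du_M,du_M\rangle=I+W,\qquad W=DZ+DZ^T+\mathcal O(\nu^2)=\mathcal O(\nu).
\]
Set \(u(x)=u_M(x-Z(x))\). Then \(|u-U|\le Cr\) and \(du=\mathcal O(1)\) everywhere.

Let \(G'=\{\delta>C_1r\}\), with \(C_1\) large. Since \(|Z|\le Cr\), for \(x\in G'\) the segment from \(x\) to \(x-Z(x)\) lies in \(G\), and \(\rho\) is comparable to \(\rho(x)\) along it. Thus on \(G'\),
\[
W(x-Z(x))-W(x)=-\int_0^1DW\bigl(x-\vartheta Z(x)\bigr)[Z(x)]\,d\vartheta=\mathcal O(\nu^2).
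\]
It follows that on \(G'\),
\[
\langle du,du\rangle=(I-DZ)^T\bigl(I+W(x-Z)\bigr)(I-DZ)=I+\mathcal E,\qquad\mathcal E=\mathcal O(\nu^2).
\]
Enlarge \(C_1\) so that \(|\mathcal E|\le\frac12\) on \(G'\).

*(f) Curvature.* Write \(u=(s_r,f_r)\). We have \(g_{f_r}\ge I\) and \(g_{f_r}=\mathcal O(1)\) everywhere. On \(G'\), the metric \(g_{f_r}+\mathcal E\) is at least \(\frac12I\), and it is flat by (1). Rescale lengths by \(1/r\). At each point of \(G'\), the two metrics then have bounded 2-jets that differ by at most \(C\nu^2\). Curvature is a smooth function of the 2-jet of a nondegenerate metric. Scaling back gives
\[
|\mathcal R_{f_r}|\le C\nu^2r^{-2}=C\rho^{-2}\qquad\text{on }G'.
\]
Outside \(G'\), the same rescaling gives \(|\mathcal R_{f_r}|\le Cr^{-2}\), and there \(\rho\le Cr\). So \(|\mathcal R_{f_r}|\le C(\delta+r)^{-2}\) everywhere.

Finally, consider the open set \(\{\min_i|\tau_i|>C_0r\}\). By (9), \(Z\) vanishes there and \(u_M\) is locally affine. Hence \(\mathcal R_{f_r}=0\) on this set, which proves (2). ∎
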